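# Learnability in Markov Games with Adaptive Adversaries: A Characterization, a Trichotomy, and Algorithms Beyond the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which classes of adaptive opponents allow a learner to attain low policy regret in a Markov game. For memory-bounded and stationary opponents, previous work gives sufficient conditions: consistency, or a small eluder dimension. We give a condition that is necessary and sufficient. To an arbitrary class of opponents and dynamics we attach a combinatorial dimension, the *needle number*. For every fixed memory length, the class is learnable from polynomially many episodes on all sets of deterministic policies if and only if its needle number is polynomial. The bounds involve neither the cardinality nor the covering numbers of the class. They also yield a trichotomy: the number of episodes needed to compete with $N$ policies is always $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N)$.

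For games with arbitrarily many states, we show that a star number and a metric entropy of the opponent's response rules together characterize learnability. There we obtain $\sqrt T$ policy regret with only polylogarithmic dependence on the eluder dimension.

## 1 Introduction

A government that sets taxes, or a platform that sets prices, faces agents who react to its strategy. The right benchmark for such a learner is the return it would have earned had it used another policy all along, with the other agents reacting to that policy. This is *policy regret* (Arora et al., 2012).

Nguyen-Tang and Arora (2024) introduced policy regret to Markov games. They showed that opponents with unbounded memory or non-stationary behavior rule out efficient learning. Even a stationary opponent with unit memory can force the learner to try all of its exponentially many policies. They then obtained $\sqrt T$ regret against *consistent* opponents, whose behavior in a state depends only on the learner's behavior in that state.

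Consistency excludes simple forward-looking opponents, such as a taxpayer who leaves at the outset if the total tax is too high. Nguyen-Tang and Arora asked for a complexity measure that characterizes learnability, as the VC dimension does for classification, and suggested the eluder dimension as a guide. We answer this question. Our characterization takes the worst case over the learner's policy set, much as the VC theorem takes the worst case over distributions.

**Fundamental barriers.** We isolate two finite configurations of policies and opponents. In a *needle*, any one of $n$ policies might be good, and playing the others reveals almost nothing about it. A needle costs order $n$ episodes. In a *menu*, each of $n$ policies is indispensable against some opponent. A menu costs order $\log n$ episodes (Theorem 1). For large state spaces we prove lower bounds in terms of a star number and a metric entropy (Theorem 2).

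**Efficient algorithms.** Our main contribution is to show that there are no other barriers.

- **Arbitrary classes.** If a class contains no needle larger than $\mathfrak n$, then order $\mathfrak n^{m+2}\log N$ episodes suffice against memory $m$. If it contains no large menu, the dependence on $N$ disappears (Theorem 3). This gives the characterization and the trichotomy (Theorem 4). We assume no convexity, smoothness or entropy bound.
- **Large state spaces.** If the opponent's response rules have star number $\mathfrak s$ and packing number $\mathcal N$, the policy regret is $\tilde O(H^2\sqrt{\mathfrak sT\log\mathcal N}+mH\mathfrak s\log\mathcal N)$ (Theorem 5). The star number never exceeds the eluder dimension, and it can equal $2$ when the eluder dimension is exponential.

| Opponent class | Episodes necessary | Episodes sufficient |
|---|---|---|
| Arbitrary, needle number $\mathfrak n$ | $\min\{\mathfrak n,N\}$ | $\mathfrak n^{m+2}\log N$ |
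| The same, closed under forgetting | $\min\{\mathfrak n,N\}$ | $\mathfrak n^{3}\log N$ |
| Arbitrary, menu number $\mathfrak b$ | $\log\min\{\mathfrak b,N\}$ | $\mathfrak b^{m+2}$ |
| Rule class, any number of states | $\mathfrak s$ and $\log\mathcal N$ | $\mathfrak s\log\mathcal N$, with $\sqrt T$ regret |

*Table 1. Episodes needed for small average policy regret. We omit changes of scale, other logarithms, constants depending on $m$, and polynomial factors in the remaining parameters.*

## 2 Related work

**Policy regret in Markov games.** Nguyen-Tang and Arora (2025) obtain $\sqrt T$ policy regret with function approximation under an eluder-type condition. Arora (2026) treats weakly revealing partially observable games. His bound is polynomial in an eluder dimension and a likelihood confidence radius, and he gives a lower bound on particular instances. These works give sufficient conditions. Our lower bounds hold for every class.

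**Characterizations of interactive learning.** Without memory, the decision-estimation coefficient determines sample complexity up to a factor $\log|\mathcal M|$ for a model class $\mathcal M$ (Foster et al., 2021a, 2023). For response functions on exponentially many policies, this factor can itself be exponential. Chen et al. (2024) reduce the gap to a polynomial for convex classes. For general bandit classes, their characterization and that of Hanneke and Wang (2024) have an exponential gap. The haystack dimension of Amin et al. (2011) is an earlier measure for a fixed set of arms.

Brukhim et al. (2025) show that no dimension with finite witnesses characterizes bandit learning on one fixed action set, because an added action can announce the optimum. This is why we quantify over policy sets. To our knowledge, Theorem 4 is new even for structured bandits, the case $H=m=1$.

**Star numbers.** The star number is due to Hanneke and Yang (2015), who used it to characterize active classification. A needle is a one-sided version of a star, adapted to memory. Foster et al. (2021b) introduced a scale-sensitive star number, and Foster et al. (2021a) used it to bound the decision-estimation coefficient. The sufficiency of a star number plus an entropy bound therefore has precedent when there is no memory. What is new in Theorems 2 and 5 is the treatment of memory and the necessity of both quantities. Li et al. (2022) and Hanneke (2024) compare star numbers, eluder dimension and cardinality.

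**Techniques.** Algorithm 1 adapts the reweighting method of Clarkson (1995). Its leave-one-out analysis follows Gärtner and Welzl (2001) and Kane et al. (2017). Algorithm 2 combines policy elimination (Qiao et al., 2022) with the idea of separating pairs of hypotheses (Dasgupta, 2005; Golovin et al., 2010).

## 3 Problem setup

**Markov games.** A game has $S$ states, $A$ learner actions, $B\ge2$ adversary actions, horizon $H$, transition kernel $P$ and a fixed initial state. The rewards $r_h(s,a,b)\in[0,1]$ are known. In episode $t$ the learner chooses a Markov policy $\pi^t$ from a set $\Pi$ and observes the trajectory $(a_h,b_h,s_{h+1})_{h\le H}$. We write $V^{\pi,\mu}\in[0,H]$ for her expected return against the Markov policy $\mu$.

**Adaptive adversaries.** In episode $t$ the adversary plays a Markov policy $f_t(\pi^1,\dots,\pi^t)$. With $[\pi]^t$ denoting $t$ copies of $\pi$, the policy regret is

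$$\mathrm{PR}(T)=\sup_{\pi\in\Pi}\sum_{t=1}^T\Big(V^{\pi,f_t([\pi]^t)}-V^{\pi^t,f_t(\pi^1,\dots,\pi^t)}\Big).$$

The adversary is *stationary with memory $m\ge1$* if $f_t=f(\pi^{t-m+1},\dots,\pi^t)$ for one function $f$. We set $\pi^t=\pi^1$ for $t\le0$.

**Model classes.** Fix the rewards, the memory $m$, and an ambient set $\bar\Pi$ of Markov policies, possibly infinite. A *model* is a pair $M=(P,f)$ with $f$ defined on $\bar\Pi^m$. The learner knows an arbitrary set $\mathcal M$ of models that contains the truth $M^\star$.

Let $T^*(\epsilon,N)$ be the least $T_0\ge1$ with the following property: for every $T\ge T_0$ and every $\Pi\subseteq\bar\Pi$ with $|\Pi|\le N$, some learner has $\mathbb E\,\mathrm{PR}(T)\le\epsilon T$ for all $M^\star\in\mathcal M$.

For a *word* $w\in\bar\Pi^m$, let $M(w)$ be the trajectory law when the learner plays $w_m$ and the adversary plays $f(w)$. Let $V_M(w)$ be its expected return. We abbreviate the word $[\pi]^m$ by $\pi$.

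Against an adversary with memory, cycling among policies can beat every fixed policy. For a finite set $X$ of policies, let $\lambda_M(X)$ be the largest average of $V_M$ over the length-$m$ windows of a periodic sequence in $X$. This is a maximum mean cycle in a finite graph, so it is attained. Put $\lambda_M(\emptyset)=-\infty$. The function $\lambda_M$ is monotone in $X$. It satisfies $\lambda_M(X)\ge\max_{\pi\in X}V_M(\pi)$, with equality when $m=1$.

**Rule classes.** For large state spaces we use function approximation. Let $\mathcal G$ be a set of *rules* $g:\mathcal X\to\Delta([B])$, where $\mathcal X$ is any set. A *$\mathcal G$-game* consists of a Markov game, a policy set $\Pi$ of any size, and known features $\phi_h(\pi,s)\in\mathcal X$.

The adversary has an unknown rule $g^\star\in\mathcal G$. Whenever the last $m$ episodes all use $\pi$, he plays $g^\star(\phi_h(\pi,s))$ at step $h$ in state $s$. At other times he is unrestricted. Every stationary adversary has this form with $\phi_h(\pi,s)=(h,s,\pi)$, and every consistent one with $\phi_h(\pi,s)=(h,s,\pi_h(\cdot|s))$.

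We define $T^*_{\mathcal G}(\epsilon)$ like $T^*$, taking the worst case over all $\mathcal G$-games with known transitions and horizon at most $H$.

**Additional notation.** We write $\mathrm{TV}$ for total variation distance and $D(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ for squared Hellinger distance. They satisfy $\mathrm{TV}^2\le D\le2\,\mathrm{TV}$. Throughout, $0<\epsilon\le1$.

## 4 Fundamental barriers for every class of adversaries

We begin with the two obstructions for model classes. In both definitions, $X=\{\pi_1,\dots,\pi_n\}\subseteq\bar\Pi$ consists of distinct policies.

**Definition 1 (Needle number).** The set $X$ is an *$\epsilon$-needle* if there are $M_0,M_1,\dots,M_n\in\mathcal M$ such that, for every $i\in[n]$,

1. $V_{M_i}(\pi_i)\ge\lambda_{M_0}(X)+\epsilon$;
2. $\mathrm{TV}(M_i(w),M_0(w))\le1/n$ for all $w\in(X\setminus\{\pi_i\})^m$.

The *needle number* $\mathfrak n(\epsilon)$ is the supremum of the sizes of $\epsilon$-needles, or $0$ if there are none.

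**Definition 2 (Menu number).** The set $X$ is an *$\epsilon$-menu* if there are $M_1,\dots,M_n\in\mathcal M$ with $V_{M_i}(\pi_i)\ge\lambda_{M_i}(X\setminus\{\pi_i\})+\epsilon$ for all $i$. The *menu number* $\mathfrak b(\epsilon)\ge1$ is the supremum of their sizes.

The hard instance in Theorem 3 of Nguyen-Tang and Arora (2024) is essentially a needle.

**Theorem 1.** *For every model class,*

$$T^*(\epsilon/2,N)\ \ge\ \max\left\{\frac{\epsilon\min\{\mathfrak n(\epsilon),N\}}{8H},\ \frac{\log\big(\epsilon\min\{\mathfrak b(\epsilon),N\}/(8H)\big)}{H\log(SAB)}\right\}-\frac{4mH}{\epsilon}.$$

For rule classes, the obstructions do not refer to any particular game.

**Definition 3 (Star number and packing number).** Points $x_1,\dots,x_n$ form a *$\gamma$-star* if there are $g_0,\dots,g_n\in\mathcal G$ such that, for every $i\in[n]$,

$$\mathrm{TV}(g_i(x_i),g_0(x_i))>\gamma,\qquad\sum_{j\ne i}D(g_i(x_j),g_0(x_j))\le\gamma^2.$$

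The *star number* $\mathfrak s(\epsilon)$ is the supremum of the sizes of $\gamma$-stars over $\gamma\ge\epsilon$. The *packing number* $\mathcal N(\epsilon)$ is the supremum of the sizes of sets of rules in which every two satisfy $\sup_x\mathrm{TV}(g(x),g'(x))>\epsilon$.

**Theorem 2.** *For every rule class, $T^*_{\mathcal G}(\epsilon/16)\ge\mathfrak s(\epsilon)/80$. If $H\ge3$ and $1\le\mathfrak s(\epsilon)<\infty$, then also*

$$T^*_{\mathcal G}\left(\frac{\epsilon^4}{80B\,\mathfrak s(\epsilon)^2}\right)\ge\frac{\log\mathcal N(\epsilon)}{3\log B}.$$

Thus the entropy term in likelihood-based upper bounds is unavoidable for every class, once all games are allowed. Both theorems are proved in Appendix A.

## 5 Efficient algorithms for every learnable class

Efficiency here is statistical. Proofs are in Appendix B.

### 5.1 Arbitrary model classes

**Algorithm.** Algorithm 1 samples a few policies and learns how the adversary responds to every word over them. A *challenger* is a policy that, under some model compatible with these observations, beats every cycle through the sample. The algorithm doubles the weight of each challenger and samples again.

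If there is no large needle, challengers carry little weight on average, so the total weight grows slowly. The optimal policy, however, is a challenger whenever the sample is poor. Hence poor samples cannot be frequent.

Set
$$k=8(\mathfrak n(\epsilon)+1),\quad \eta=\frac{\epsilon}{4Hk},\quad R=\lceil10\log_2(2N)\rceil,\quad J=\lceil\log_2(2H/\epsilon)\rceil.$$
The routine ESTIMATE$(X,\delta)$ of Lemma B.1 returns laws $\hat M(w)$ for $w\in X^m$. With probability at least $1-\delta$, all of them are within $\eta$ of $M^\star(w)$ in total variation. Let $\hat\lambda(X)$ be the best cycle average under these laws.

> **Algorithm 1: Sampling and Reweighting Challengers (SRC)**
>
> 1. Repeat $J$ times:
>    - Set $q(\pi)=1$ for all $\pi\in\Pi$.
>    - In each of $R$ rounds, draw $k$ policies independently with probabilities proportional to $q$, call their set $X$, and run ESTIMATE$(X,1/8)$. Double $q(\pi)$ for each challenger $\pi$, meaning that some $M\in\mathcal M$ satisfies
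>    $$\max_{w\in X^m}\mathrm{TV}(M(w),\hat M(w))\le\eta\quad\text{and}\quad V_M(\pi)\ge\hat\lambda(X)+2\epsilon.$$
>    - Keep the set $X$ of a uniformly random round as a candidate.
> 2. Run ESTIMATE$(X,\epsilon/(2HJ))$ afresh on each candidate $X$.
> 3. Among periodic sequences within a candidate, choose one with the best estimated average. Play it from a uniformly random starting position until episode $T$.

**Theoretical guarantee.** Call $\mathcal M$ *closed under forgetting* if, with each $(P,f)$, it contains the model with kernel $P$ and response $w\mapsto f([w_m]^m)$. The class of all consistent adversaries is an example.

**Theorem 3.** *For every model class with $\mathfrak n(\epsilon)<\infty$, SRC shows that*

$$T^*(5\epsilon,N)\le\tilde O\big(m^2H^4S^2AB\,\epsilon^{-3}k^{m+2}\big)\cdot\log(2N),\qquad k=8(\mathfrak n(\epsilon)+1),$$

*where $\tilde O$ hides only logarithms of $H$, $k$ and $1/\epsilon$. If $\mathcal M$ is closed under forgetting, $k^{m+2}$ can be replaced by $k^3$. If $\mathfrak b(\epsilon)<\infty$, the displayed bound also holds with $k=2\mathfrak b(\epsilon)$ and without the factor $\log(2N)$.*

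Together, Theorems 1 and 3 give our main result.

**Theorem 4 (Characterization and trichotomy).**

*(a) Fix $m$. Consider any family of model classes over the deterministic Markov policies, so that $N=A^{SH}$ covers all policy sets. Then $T^*(\epsilon,N)$ is bounded by a polynomial in $S,A,B,H,1/\epsilon$ if and only if $\mathfrak n(\epsilon)$ is. For classes closed under forgetting, $m$ may be included among the variables of the polynomials.*

*(b) Fix any model class over any $\bar\Pi$. For every sufficiently small $\epsilon$, as $N\to\infty$,*

$$T^*(\epsilon,N)=\begin{cases}\Theta(N)&\text{if }\mathfrak n\text{ is infinite at some scale},\\ \Theta(\log N)&\text{if }\mathfrak n\text{ is finite at all scales and }\mathfrak b\text{ is not},\\ \Theta(1)&\text{if both are finite at all scales}.\end{cases}$$

In particular, no class requires $\Theta(\sqrt N)$, $\Theta(\log^2N)$ or $\Theta(\log\log N)$ episodes at all small accuracies.

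**Example 5.1 (All three cases occur).** Let $H=m=1$ and identify a policy on two actions with $p\in[0,1]$. The adversary holds $\theta\in[0,1]$, and the learner is paid when he answers "equal". If he reports only whether $p=\theta$, then $\mathfrak n=\infty$. If he reports "below", "equal" or "above", then $\mathfrak b=\infty$ but $\mathfrak n\le2$, since a needle can contain only the two neighbors of the threshold of $M_0$. Finally, any finite class has $\mathfrak b\le|\mathcal M|$.

Without closure under forgetting, the exponent in Theorem 3 must grow with $m$.

**Proposition 1.** *Fix $m\ge2$. For all large $n$ there is a class with $H=S=1$, $A=2$, $B=3$ and $N=n^m$ such that $\mathfrak n(\epsilon)\le n$ for all $\epsilon$, while $T^*(1/2,N)=\Omega(n^{m-1}/\log N)$.*

### 5.2 Rule classes and $\sqrt T$ policy regret

We now allow unknown transitions from a class $\mathcal P$. Definition 3 applies to $\mathcal P$, viewed as a class of maps $(h,s,a,b)\mapsto P_h(\cdot|s,a,b)$. Write $\mathfrak s_{\mathcal P}$ and $\mathcal N_{\mathcal P}$ for the resulting quantities. Known transitions give $\mathfrak s_{\mathcal P}=0$ and $\mathcal N_{\mathcal P}=1$. For $M=(P,g)$, let $M(\pi)$ and $V_M(\pi)$ be the trajectory law and value when the adversary follows $g$.

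**Algorithm.** Algorithm 2 samples two plausible models that disagree about a surviving policy, and plays that policy for a block of episodes. Given $\epsilon\le1/2$, set

$$\gamma=\frac{\epsilon}{12H^2},\qquad d=\big(1+\mathfrak s(\gamma)+\mathfrak s_{\mathcal P}(\gamma)\big)\Big\lceil\log_2\frac1\gamma\Big\rceil,\qquad\eta=\frac{\gamma^2}{2200Hd},$$

$$\beta=\log\big(\mathcal N(\eta/B)\,\mathcal N_{\mathcal P}(\eta/S)\,H/\epsilon\big),\qquad n=\lceil32d\beta\rceil.$$

Let $\mathcal C$ be the product of a maximal $(\eta/S)$-packing of $\mathcal P$ and a maximal $(\eta/B)$-packing of $\mathcal G$. For $M=(P,g)\in\mathcal C$, define the inflated likelihood

$$u_M^\pi(\tau)=\prod_{h=1}^H\pi_h(a_h|s_h)\Big(g(b_h|\phi_h(\pi,s_h))+\frac\eta B\Big)\Big(P_h(s_{h+1}|s_h,a_h,b_h)+\frac\eta S\Big).$$

> **Algorithm 2: Policy Elimination by Disagreement Sampling (PE-DS)**
>
> Set $\Pi_1=\Pi$. For $k=1,\dots,K=\lceil\log_2(H/\epsilon)\rceil$:
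>
> 1. Set $\epsilon_k=H2^{-k}$, $\gamma_k=\epsilon_k/(6H^2)$, $L_k=\lceil32/\gamma_k^2\rceil$, and $q\equiv1$ on $\mathcal C$.
> 2. Let $\mathcal E_k$ be the set of pairs $e=(M,M')\in\mathcal C^2$ with $|V_M(\pi_e)-V_{M'}(\pi_e)|>2\epsilon_k$ for some $\pi_e\in\Pi_k$. Fix one such $\pi_e$ for each pair.
> 3. If $\mathcal E_k\ne\emptyset$, repeat $n$ times. Draw $e=(M,M')\in\mathcal E_k$ with probability proportional to $q(M)q(M')$. Play $\pi_e$ for $m-1+L_k$ episodes. For each of the last $L_k$ trajectories $\tau$ and each $M''\in\mathcal C$, multiply $q(M'')$ by $u_{M''}^{\pi_e}(\tau)^{1/4}$.
> 4. Let $\hat M$ maximize $q$, and set $\Pi_{k+1}=\{\pi\in\Pi_k:V_{\hat M}(\pi)\ge\sup_{\Pi_k}V_{\hat M}-7\epsilon_k\}$.
>
> Then play one policy from $\Pi_{K+1}$. Stop as soon as $T$ episodes have elapsed.

**Theoretical guarantee.**

**Theorem 5.** *In every $\mathcal G$-game, if $d$ and $\beta$ are finite, PE-DS satisfies*

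$$\mathbb E\,\mathrm{PR}(T)=O\Big(\epsilon T+H^2\sqrt{d\beta T}+(m-1)Hd\beta\log(H/\epsilon)\Big).$$

Combined with Theorem 2, this is a second characterization. For a family of rule classes with $H\ge3$, the quantity $T^*_{\mathcal G}(\epsilon)$ is polynomial in $B,H,m,1/\epsilon$ and any size parameter if and only if $\mathfrak s(\epsilon)+\log\mathcal N(\epsilon)$ is.

To compare with earlier bounds, let $\mathfrak e(\epsilon)$ be the eluder dimension (Russo and Van Roy, 2013). It is the greatest length of a sequence $(x_i)$ such that, for some $\gamma\ge\epsilon$, each $i$ admits rules $g,g'$ with $\mathrm{TV}(g(x_i),g'(x_i))>\gamma$ and $\sum_{j<i}\mathrm{TV}^2(g(x_j),g'(x_j))\le\gamma^2$. Since $\mathrm{TV}^2\le D$, we have $\mathfrak s\le\mathfrak e$.

**Corollary 1.** *Suppose the transitions are known and $\mathfrak s(\gamma)\le s\log(2/\gamma)$ for all $\gamma\le1$, where $s\ge1$. Then PE-DS with $\epsilon=1/T$ has*

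$$\mathbb E\,\mathrm{PR}(T)=\tilde O\big(H^2s\sqrt{BT}+mHBs^2\big),$$

*where $\tilde O$ hides polylogarithmic factors in $s,B,H,T$ and $\min\{\mathfrak e(\eta/B),HS|\Pi|\}$.*

**Example 5.2 (A taxpayer with an outside option).** The learner's actions $a_2,\dots,a_H\in\{0,1\}$ define a tax $x=\sum_h2^{-h}a_h$. At step $1$ the adversary stays if $x\le\theta$ and leaves otherwise. If he stays, the learner earns $1/2$ at step $1$ and $2^{-h}a_h$ at each later step $h$. If he leaves, she earns nothing.

This adversary is not consistent, and the eluder dimension is at least $2^{H-1}-1$. When $\theta=0$, a learner who always follows the most favorable unrefuted model tries every positive tax in decreasing order. Her regret is $\frac12\min\{T,2^{H-1}-1\}$. In contrast, $\mathfrak s\le2$ and $\log\mathcal N\le H$, so PE-DS has regret $\tilde O(H^{5/2}\sqrt T+mH^2)$.

## 6 Discussion

For stationary opponents with fixed memory, we have shown that needles are the only obstruction to polynomial learnability over all policy sets. A small eluder dimension is not necessary, and optimism can be exponentially suboptimal.

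The results have limits. *First*, they concern the worst case over policy sets or games, and one particular set or game may be easier. *Second*, the upper and lower bounds match polynomially, not exactly. We prove $\sqrt T$ regret for rule classes, but only a sample complexity bound for arbitrary model classes. *Third*, both algorithms search over the class and are not computationally efficient in general. *Fourth*, we do not characterize classes of non-stationary opponents with memory.

## Appendix A. Missing proofs for Section 4

### A.1 Proof of Theorem 1

If $\pi^1,\dots,\pi^T\in X$ and $w^t=(\pi^{t-m+1},\dots,\pi^t)$, then

$$\sum_{t=1}^TV_M(w^t)\le(T+m-1)\lambda_M(X)\le T\lambda_M(X)+(m-1)H.\tag{1}$$

To see this, repeat $\pi^{2-m},\dots,\pi^T$ periodically and use that values are nonnegative.

Subsets of needles are needles, and subsets of menus are menus. So we may take $\Pi=X$ to be a needle of size $n=\min\{\mathfrak n(\epsilon),N\}$, or a menu of size $n=\min\{\mathfrak b(\epsilon),N\}$.

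Let $x$ be the corresponding term in the maximum, and put $T=\lfloor x\rfloor$. We may assume $x>4mH/\epsilon$, so that $T>4(m-1)H/\epsilon$. It suffices to show that every learner has, under some model,

$$\mathbb E\,\mathrm{PR}(T)\ge\tfrac34\epsilon T-(m-1)H.\tag{2}$$

The right side exceeds $\epsilon T/2$, so (2) gives $T^*(\epsilon/2,N)\ge T+1>x$.

**Needles.** Under $M_0$, some $\pi_i$ has probability at most $T/n$ of ever being played. Run the learner under $M_0$ and $M_i$ with the same internal randomness, coupling each episode maximally while the histories agree.

The runs separate only if the $M_0$-run plays $\pi_i$, or if the coupling fails on a word avoiding $\pi_i$. This has probability at most $2T/n\le\epsilon/(4H)$. By (1), the expected total reward under $M_i$ is at most $T\lambda_{M_0}(X)+(m-1)H+\epsilon T/4$. The benchmark is at least $T(\lambda_{M_0}(X)+\epsilon)$, which gives (2).

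**Menus.** An episode has at most $Z=(SAB)^H$ trajectories. Once her internal randomness is fixed, the learner uses at most $\sum_{t=0}^{T-1}Z^t\le Z^T$ policies over all possible histories. Averaging over $i$, there is an $i$ for which she ever plays $\pi_i$ under $M_i$ with probability $p\le Z^T/n\le\epsilon/(8H)$.

If she never plays it, (1) applied to $X\setminus\{\pi_i\}$ gives $\mathrm{PR}(T)\ge\epsilon T-(m-1)H$. Otherwise $\mathrm{PR}(T)\ge-HT$. The expectation is at least $\epsilon T-(m-1)H-2pHT$, which gives (2). ∎

### A.2 Proof of Theorem 2

**Lemma A.1.** *Let $\xi_1,\dots,\xi_{2d}$ be i.i.d., with $d\ge1$, and let $a(\cdot,\cdot)\ge0$. Suppose that almost surely at most $d$ indices $i$ satisfy $\sum_{l\ne i}a(\xi_i,\xi_l)<1$. Then $\mathbb E\,a(\xi_1,\xi_2)\ge1/(4d)$.*

*Proof.* The sum over ordered pairs $i\ne l$ is at least $d$, and it has fewer than $4d^2$ terms. ∎

The adversaries below are memoryless, so policy regret is nonnegative.

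**The star bound.** Take a $\gamma$-star of size $n$ with $\gamma\ge\epsilon$. Necessarily $\gamma<1$. Put $D_{ij}=D(g_i(x_j),g_0(x_j))$. The off-diagonal entries sum to at most $n\gamma^2$. Hence $I=\{j:\sum_{i\ne j}D_{ij}\le2\gamma^2\}$ has at least $n/2$ elements.

Choose $E_j\subseteq[B]$ with $g_j(E_j|x_j)-g_0(E_j|x_j)>\gamma$. Consider the one-step game whose policies are the actions $j\in I$, with feature $x_j$ and reward

$$r(j,b)=\tfrac12\big(1+\mathbf 1\{b\in E_j\}-g_0(E_j|x_j)\big).$$

Under $g_i$, action $i$ has value above $\frac12+\frac\gamma2$. An action $j\ne i$ has value at most $\frac12+\frac12\sqrt{D_{ij}}$.

Put $c_{ii}=2$ and $c_{ij}=4D_{ij}/\gamma^2$ for $j\ne i$. Then $\sum_ic_{ij}\le10$ for $j\in I$. Let $j_t$ be the action in episode $t$, and let $G_i$ be the event $\sum_{t\le T}c_{ij_t}\le1$. If $1\le T\le n/80$, Markov's inequality gives an $i\in I$ with $\mathbb P_0(G_i)\ge1-10T/|I|\ge3/4$.

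Stop the learner just before a play that would violate $G_i$. Let $\rho_j=\sum_b\sqrt{g_i(b|x_j)g_0(b|x_j)}=1-D_{ij}/2$. Along every stopped history, $\prod_t\rho_{j_t}\ge1-\gamma^2/8\ge7/8$. For fixed internal randomness, the products

$$\prod_t\frac{\sqrt{g_i(b_t|x_{j_t})\,g_0(b_t|x_{j_t})}}{\rho_{j_t}}$$

sum to one over stopped histories. So the two laws of the stopped history have Hellinger affinity at least $7/8$. Therefore $D\le1/4$, $\mathrm{TV}\le1/2$, and $\mathbb P_i(G_i)\ge1/4$.

On $G_i$, action $i$ is never played and every $D_{ij_t}\le\gamma^2/4$. Each episode then costs more than $\gamma/4$. The expected regret exceeds $\epsilon T/16$, which proves the first claim.

**The entropy bound.** Let $s=\mathfrak s(\epsilon)$. Take an $\epsilon$-packing $g_1,\dots,g_K$, and let $x_{il}$ be a point where $g_i$ and $g_l$ differ by more than $\epsilon$.

Fix $i$ and any distribution on the indices $l\ne i$. Apply Lemma A.1 with $d=s$ and

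$$a(l,l')=\min\{1,D(g_l(x_{il'}),g_i(x_{il'}))/\epsilon^2\}.$$

Its hypothesis holds because the indices with row sum below $1$ form an $\epsilon$-star centered at $g_i$. By the minimax theorem, there is a distribution $p_i$ on $\{x_{il}\}_l$ such that

$$\mathbb E_{x\sim p_i}D(g_l(x),g_i(x))\ge\epsilon^2/(4s)\quad\text{for all }l\ne i.$$

Since $D(p,q)\le\|p-q\|_1\le\sqrt B\|p-q\|_2$, Jensen's inequality gives $\mathbb E_{p_i}\|g_l(x)-g_i(x)\|_2^2\ge\epsilon^4/(16Bs^2)$.

Build a three-step game with $K$ policies. At step $1$, whose feature is arbitrary, the learner chooses $i$ and the state moves to $(i,x)$ with $x\sim p_i$. At steps $2$ and $3$ the feature is $x$, and the adversary plays $b$ and then $b'$. The state records $b$. The only reward, paid at step $3$, is

$$\tfrac12-\tfrac14\langle e_b-g_i(x),\,e_{b'}-g_i(x)\rangle\in[0,1],$$

where $e_b$ is a standard basis vector. Under $g_l$, policy $i$ has value $\frac12-\frac14\mathbb E_{p_i}\|g_l(x)-g_i(x)\|_2^2$. So every $i\ne l$ is suboptimal by at least $\epsilon^4/(64Bs^2)$.

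Fix the learner's randomness, and draw in advance a sample from each $p_i$ for each episode. Her choices then depend only on the adversary's earlier actions. Over all histories she uses at most $\sum_{t=0}^{T-1}B^{3t}\le B^{3T}/7$ policies.

If $B^{3T}\le K$, there is thus an $l$ such that, under $g_l$, she never plays $l$ with probability at least $6/7$. Her expected regret exceeds $\epsilon^4T/(80Bs^2)$. ∎

## Appendix B. Missing proofs for Section 5

We write $V_\star$ and $\lambda_\star$ for the quantities under $M^\star$, and $\mathrm{OPT}=\sup_{\pi\in\Pi}V_\star(\pi)$.

### B.1 Support lemmas

**Lemma B.1 (Estimation).** *For $|X|\le k$, ESTIMATE$(X,\delta)$ can be implemented with at most $mk^mL$ episodes, where*

$$L=O\big(\eta^{-2}(HS^2AB\log(H/\eta)+m\log k+\log(1/\delta))\big).$$

*Proof.* Playing the $m$ policies of $w$ in order yields one sample from $M^\star(w)$. Collect $L$ samples for each word.

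A trajectory law is determined by $HS$ distributions of $(a,b,s')$. Replace each by its nearest point in an $\ell_1$-net of radius $\eta/(3H)$. This gives a set of $Q\le(9H/\eta)^{HS^2AB}$ laws $p_j$, one of which is within $\eta/3$ of the true law $p$ in $\ell_1$.

The minimum distance estimate (Devroye and Lugosi, 2001, Theorem 6.3) satisfies $\|\hat p-p\|_1\le3\min_j\|p_j-p\|_1+4\Delta$. Here $\Delta$ is the largest difference between empirical and true probability over the at most $Q^2$ sets $\{p_i>p_j\}$. Hoeffding's inequality and a union bound give $\Delta\le\eta/4$ for all words with probability at least $1-\delta$. ∎

**Lemma B.2 (Decoupling).** *In the setting of Section 5.2, let $\gamma'\ge\gamma$. Let $(M,\pi)$ and $(M',\pi')$ be i.i.d. and finitely supported in $(\mathcal P\times\mathcal G)\times\Pi$. Suppose $|V_M(\pi)-V_\star(\pi)|>6H^2\gamma'$ almost surely. Then*

$$\mathbb E\min\Big\{1,\frac{4D(M(\pi'),M^\star(\pi'))}{\gamma'^2}\Big\}\ge\frac1{4d}.$$

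*Proof.* An episode presents $2H$ inputs $z$ to a model: $H$ features to the rule and $H$ tuples $(h,s,a,b)$ to the kernel. Write $M[z]$ for the output distribution. Let $\nu_\pi$ be the law of a uniformly chosen one of these inputs under $M^\star$ and $\pi$. Then

$$|V_M(\pi)-V_\star(\pi)|\le2H^2\,\mathbb E_{\nu_\pi}\mathrm{TV}(M[z],M^\star[z]),\tag{3}$$

$$\mathbb E_{\nu_\pi}D(M[z],M^\star[z])\le4D(M(\pi),M^\star(\pi)).\tag{4}$$

Inequality (3) follows by coupling the trajectories one output at a time.

For (4), fix one of the $2H$ positions. Let $p_{ZY}$ and $q_{ZY}$ be the joint laws of its input and output under $M^\star$ and $M$. The triangle inequality gives

$$\sqrt{D(p_Zp_{Y|Z},\,p_Zq_{Y|Z})}\le\sqrt{D(p_{ZY},q_{ZY})}+\sqrt{D(q_Z,p_Z)}.$$

By data processing, each term on the right is at most $\sqrt{D(M(\pi),M^\star(\pi))}$. Squaring and averaging over positions proves (4).

Now fix $(M,\pi)$ in the support and put $\delta(z)=\mathrm{TV}(M[z],M^\star[z])$. By (3),

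$$3\gamma'<\mathbb E_{\nu_\pi}\delta\le\gamma'+\sum_{j\ge0}2^j\gamma'\,\nu_\pi(\delta>2^j\gamma').$$

So some $j=j(M,\pi)$ has $\nu_\pi(\delta>2^j\gamma')\ge4^{-j}$. Necessarily $j<\log_2(1/\gamma)$. Let $\nu'_{M,\pi}$ be $\nu_\pi$ conditioned on this event. Then $\nu'_{M,\pi}\le4^j\nu_\pi$.

Draw $2d$ independent copies $\xi_i=(M_i,\pi_i,j_i,z_i)$, with $z_i\sim\nu'_{M_i,\pi_i}$. Put

$$a(\xi_i,\xi_l)=\min\Big\{1,\frac{D(M_i[z_l],M^\star[z_l])}{4^{j_l}\gamma'^2}\Big\}.$$

Group the indices whose row sum is below $1$ by the value of $j_i$ and by whether $z_i$ is a rule input or a kernel input. Each group is a $2^j\gamma'$-star of $\mathcal G$ or $\mathcal P$, centered at the truth. There are therefore at most $d$ such indices, and Lemma A.1 gives $\mathbb E\,a(\xi_1,\xi_2)\ge1/(4d)$.

Finally, $\nu'_{M_2,\pi_2}\le4^{j_2}\nu_{\pi_2}$ and (4) show that the expectation of $a(\xi_1,\xi_2)$ over $z_2$ is at most $\min\{1,4D(M_1(\pi_2),M^\star(\pi_2))/\gamma'^2\}$. ∎

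**Lemma B.3 (Entropy).** *If $|\mathcal X|=n$ and $s=\max\{1,\mathfrak s(\epsilon)\}$, then*

$$\log\mathcal N(2\epsilon)\le\log2+2sB\,\lceil\log_2(2n)\rceil\,\log\lceil2sB/\epsilon^2\rceil.$$

*Proof.* Cut each coordinate of $\Delta([B])$ into intervals of length at most $\epsilon^2/(2sB)$. This gives at most $Q=\lceil2sB/\epsilon^2\rceil^B$ cells. Two distributions in the same cell have $D\le\epsilon^2/(2s)$.

Consider the following randomized procedure for identifying a rule $g$. A query at $x$ returns the cell of $g(x)$. Let $U$ be the set of points at which two rules compatible with all answers so far differ by more than $2\epsilon$. While $U\ne\emptyset$, each round queries $2s$ independent uniform points of $U$.

Add one more independent uniform point of $U$ to a round. Among these $2s+1$ indices, mark $i$ if some rule shares the cells of $g$ at all other indices but is more than $\epsilon$ from $g$ at index $i$. The marked indices form an $\epsilon$-star. By symmetry, the added point is marked with probability less than $1/2$. It must be marked if it remains in $U$. So each round halves $|U|$ in expectation.

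After $R=\lceil\log_2(2n)\rceil$ rounds, $U$ is empty with probability at least $1/2$. Given a finite $2\epsilon$-packing, some fixed choice of the randomness thus empties $U$ for at least half of its members. These members have distinct answer sequences, and there are at most $Q^{2sR}$ such sequences. ∎

### B.2 Proof of Theorem 3

**Challengers have small weight.** Condition on the start of a round. Let $\pi_1,\dots,\pi_k$ be its sample, and let $\pi_{k+1}$ be one more independent draw. Put $X_{-i}=\{\pi_j:j\le k+1,\ j\ne i\}$.

Call $i$ *exposed* if some $M_i\in\mathcal M$ satisfies

$$\max_{w\in X_{-i}^m}\mathrm{TV}(M_i(w),M^\star(w))\le2\eta,\qquad V_{M_i}(\pi_i)\ge\lambda_\star(X_{-i})+\epsilon.$$

We claim that at most $\mathfrak n(\epsilon)+1$ indices are exposed.

An exposed index has $\pi_i\notin X_{-i}$. Otherwise we would have $V_{M_i}(\pi_i)\le V_\star(\pi_i)+2H\eta<\lambda_\star(X_{-i})+\epsilon$. So the exposed policies are distinct.

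Let $i_0$ be an exposed index minimizing $\lambda_\star(X_{-i})$, and let $Y$ be the set of the other exposed policies. Since $Y\subseteq X_{-i_0}$, every $\pi_i\in Y$ satisfies

$$V_{M_i}(\pi_i)\ge\lambda_\star(X_{-i})+\epsilon\ge\lambda_\star(X_{-i_0})+\epsilon\ge\lambda_\star(Y)+\epsilon.$$

Also $Y\setminus\{\pi_i\}\subseteq X_{-i}$ and $2\eta\le1/k\le1/|Y|$. Thus $Y$, if nonempty, is an $\epsilon$-needle with $M_0=M^\star$. This proves the claim.

By symmetry, $k+1$ is exposed with probability at most $(\mathfrak n(\epsilon)+1)/(k+1)\le1/8$. Suppose the estimates of the round are accurate. Then $|\hat\lambda(X)-\lambda_\star(X)|\le H\eta\le\epsilon/4$, so $\pi_{k+1}$ can be a challenger only if $k+1$ is exposed. The estimates fail with probability at most $1/8$.

The expected fraction of weight on challengers is therefore at most $1/4$. After $R$ rounds, the total weight $W$ satisfies $\mathbb EW\le N(5/4)^R$.

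**Each candidate is good with probability at least $1/2$.** Call $X$ *good* if $\lambda_\star(X)\ge\mathrm{OPT}-3\epsilon$. Fix an optimal $\pi^\star\in\Pi$. If $X$ is not good and the estimates are accurate, then $\pi^\star$ is a challenger, witnessed by $M^\star$.

The weight of $\pi^\star$ is doubled at most $\log_2W$ times. By Jensen's inequality,

$$\tfrac78\,\mathbb E[\text{number of rounds that are not good}]\le\log_2N+R\log_2\tfrac54\le0.43R.$$

A uniformly random round is thus good with probability at least $1/2$.

**The regret.** All $J$ candidates fail to be good with probability at most $2^{-J}\le\epsilon/(2H)$. The final estimates fail with probability at most $\epsilon/(2H)$. Outside these events, the chosen sequence has true average at least $\mathrm{OPT}-3.5\epsilon$.

Because its starting position is uniform, each of its episodes after the first $m-1$ has expected value equal to its average. If exploration lasts at most $T_1$ episodes, then

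$$\mathbb E\,\mathrm{PR}(T)\le H(T_1+m)+4.5\,\epsilon T.$$

This is at most $5\epsilon T$ whenever $T\ge2H(T_1+m)/\epsilon$. Lemma B.1 gives $T_1=J(R+1)mk^mL$ with $L=\tilde O(mH^3S^2ABk^2/\epsilon^2)$, which proves the first bound.

**Closure under forgetting.** Apply the algorithm with memory $1$ to the class of maps $\pi\mapsto M([\pi]^m)$, obtaining each sample by playing $\pi$ for $m$ episodes. A needle of this class is a needle of $\mathcal M$, witnessed by its memoryless members. Each estimation now involves at most $k$ words, which gives $k^3$.

**The menu bound.** Let $k=2\mathfrak b(\epsilon)$. Draw $M_1,\dots,M_{k+1}$ independently from any finitely supported prior on $\mathcal M$. Let $\pi_i\in\Pi$ be optimal for $M_i$, with fixed tie-breaking.

The indices with $V_{M_i}(\pi_i)\ge\lambda_{M_i}(X_{-i})+\epsilon$ have distinct policies, and these form an $\epsilon$-menu. By symmetry, $\{\pi_1,\dots,\pi_k\}$ is good for $M_{k+1}$ with probability at least $1/2$.

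Consider the zero-one matrix that records which subsets of $\Pi$ of size at most $k$ are good for which models. It has finitely many distinct rows and columns. The minimax theorem gives one distribution over such subsets that is good with probability at least $1/2$ for every model. Draw the $J$ candidates from it and run steps 2 and 3 of SRC. The factor $R$ disappears. ∎

### B.3 Proof of Theorem 4

Part (a) follows from Theorems 1 and 3, because $\mathfrak n(\epsilon)\le N$ and $\log N=SH\log A$.

For (b), if $\mathfrak n(\epsilon_0)$ or $\mathfrak b(\epsilon_0)$ is infinite, Theorem 1 gives $\Omega(N)$ or $\Omega(\log N)$, respectively, for all $\epsilon\le\epsilon_0/2$. Theorem 3 gives the upper bounds $O(\log N)$ and $O(1)$.

It remains to show that $O(N)$ always suffices. Play each chosen policy for a block of $\ell=\lceil2mH/\epsilon\rceil$ episodes, and treat the last return of the block as a bandit reward. The MOSS algorithm has expected regret $O(\sqrt{NT'})$ over $T'$ rounds of an $N$-armed stochastic bandit with rewards in $[0,1]$ (Audibert and Bubeck, 2009). Hence
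$$\mathbb E\,\mathrm{PR}(T)\le\epsilon T/2+H\ell+O(H\sqrt{N\ell T}).$$
This is at most $\epsilon T$ once $T\ge CN\ell H^2/\epsilon^2$, for an absolute constant $C$. ∎

### B.4 Proof of Proposition 1

Label $N=n^m$ distinct randomized policies by $[N]$. The adversary's actions are *win*, *signal* and *idle*, and only *win* pays $1$. Model $i$ plays *win* on $[i]^m$, *signal* on a set $R_i$ of nonconstant words, and *idle* elsewhere. Put each nonconstant word in each $R_i$ independently with probability $p=6n^{1-m}\log N$, which is at most $1/2$ for large $n$.

The probability that some two models agree on all words over some $n$-element set is at most $N^{n+2}(1-p)^{n^m-n}\le N^{-n}$. By Chernoff's bound, the probability that some word lies in more than $2pN$ of the sets is at most $N^me^{-pN/3}=N^{m-2n}$. For large $n$, fix sets for which neither event occurs.

A needle of size $n+1$ would give distinct models $M_0,M_1$ that agree on all words over an $n$-element set. Hence $\mathfrak n(\epsilon)\le n$.

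Now run any learner against an adversary who always idles. In each episode, at most $2pN+1\le3pN$ models would respond differently. So against some model she sees only *idle* with probability at least $1-3pT$. For $T<1/(6p)$, her expected regret exceeds $T/2$. ∎

### B.5 Proof of Theorem 5

By maximality of the packings, some $M^\circ\in\mathcal C$ is within $\eta/B$ of the true rule and within $\eta/S$ of the true kernel at every input. Thus $u^\pi_{M^\circ}\ge M^\star(\pi)$ pointwise. By (3), $|V_{M^\circ}-V_\star|\le2H^2\eta\le\epsilon_k$ for all $k$. We analyze the algorithm as if all phases were completed.

**One trajectory.** Fix $M\in\mathcal C$ and $\pi$. Write $u=u_M^\pi$, $p=M(\pi)$ and $p^\star=M^\star(\pi)$. We have $u\ge p$ and $\sum_\tau u(\tau)=(1+\eta)^{2H}=1+\zeta$, where $\zeta\le4H\eta$.

It follows that $\|\sqrt u-\sqrt p\|_2^2\le\zeta$, and so $\|\sqrt u-\sqrt{p^\star}\|_2^2\ge D(p,p^\star)/2-\zeta$. Therefore

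$$\mathbb E_{p^\star}\sqrt{u/p^\star}=1+\frac\zeta2-\frac12\|\sqrt u-\sqrt{p^\star}\|_2^2\le1+4H\eta-\frac14D(p,p^\star).\tag{5}$$

**One phase.** Condition on the start of phase $k$, and suppose $\mathcal E_k\ne\emptyset$. Let $\Lambda$ be the true likelihood of the trajectories retained so far in this phase. Define

$$W=\sum_{(M,M')\in\mathcal E_k}\frac{q(M)q(M')}{\sqrt\Lambda}.$$

Each pair $e$ has a member $M_e$ with $|V_{M_e}(\pi_e)-V_\star(\pi_e)|>\epsilon_k=6H^2\gamma_k$. Note that $\gamma_k\ge\gamma$.

One retained trajectory under $\pi$ multiplies the term of $e=(M,M')$ by

$$\Big(\frac{u_M^\pi}{p^\star}\Big)^{1/4}\Big(\frac{u_{M'}^\pi}{p^\star}\Big)^{1/4}\le\frac12\sqrt{\frac{u_M^\pi}{p^\star}}+\frac12\sqrt{\frac{u_{M'}^\pi}{p^\star}}.$$

Write $D_e(\pi)=D(M_e(\pi),M^\star(\pi))$. The $L_k$ retained trajectories of a block are independent draws from $M^\star(\pi)$. By (5), the block multiplies the term of $e$ in expectation by at most

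$$\exp\Big(4H\eta L_k-\frac{L_kD_e(\pi)}8\Big)\le e^{1/(16d)}\Big(1-\frac12\min\Big\{1,\frac{4D_e(\pi)}{\gamma_k^2}\Big\}\Big).$$

Here we used $32/\gamma_k^2\le L_k\le33/\gamma^2$ and $e^{-y}\le1-\frac12\min\{1,y\}$ for $y\ge0$.

The policy played is $\pi_{e'}$, where $e'$ is drawn in proportion to its term in $W$. So Lemma B.2 applies to the pairs $(M_e,\pi_e)$ and gives

$$\mathbb E[W_{\rm new}\mid\text{past}]\le e^{1/(16d)}\Big(1-\frac1{8d}\Big)W\le e^{-1/(16d)}W.$$

After $n$ blocks, $\mathbb EW\le|\mathcal C|^2e^{-2\beta}\le(\epsilon/H)^2$. Since $K\le H/\epsilon$, with probability at least $1-\epsilon/H$ every phase ends with $W<1$.

We always have $q(\hat M)\ge q(M^\circ)\ge\Lambda^{1/4}$. Hence $W<1$ forces $(\hat M,M^\circ)\notin\mathcal E_k$, which also holds when $\mathcal E_k$ is empty. On this event,

$$|V_{\hat M}(\pi)-V_\star(\pi)|\le3\epsilon_k\quad\text{for all }k\text{ and all }\pi\in\Pi_k.\tag{6}$$

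**The regret.** Fix $\pi^\star$ with $V_\star(\pi^\star)\ge\mathrm{OPT}-\epsilon_K$. If $\pi^\star\in\Pi_k$, then (6) gives

$$V_{\hat M}(\pi^\star)\ge\mathrm{OPT}-4\epsilon_k\ge\sup_{\Pi_k}V_{\hat M}-7\epsilon_k.$$

So $\pi^\star$ is never eliminated. Every $\pi\in\Pi_{k+1}$ then has $V_\star(\pi)\ge V_{\hat M}(\pi^\star)-10\epsilon_k\ge\mathrm{OPT}-14\epsilon_k$.

Each retained episode of phase $k$ thus costs at most $28\epsilon_k$. This includes $k=1$, where $H=2\epsilon_1$. Since $L_k=O(H^4/\epsilon_k^2)$, these episodes cost at most

$$\sum_k28\epsilon_k\min\{T,nL_k\}=O(H^2\sqrt{nT}),$$

as one sees by splitting the sum at $\epsilon_k=H^2\sqrt{n/T}$ into two geometric series.

The first $m-1$ episodes of the blocks, of the final policy and of the benchmark cost at most $(m-1)H(nK+2)$. The remaining episodes of the final policy cost at most $14\epsilon T$. The failure event contributes at most $\epsilon T$. Adding these terms proves the theorem. ∎

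### B.6 Proof of Corollary 1

Restrict the rules to the features that occur in the game. There are at most $HS|\Pi|$ of these, and restriction increases neither $\mathfrak s$ nor $\mathfrak e$. We have $d=\tilde O(s)$, so by Theorem 5 it suffices to show that $\log\mathcal N(\theta)=\tilde O(Bs)$ for $\theta=\eta/B$. Lemma B.3 gives this directly, with a factor $\log(2HS|\Pi|)$.

For the eluder version, let $e=\max\{1,\mathfrak e(\theta)\}$ be finite. Take an eluder sequence at scale $\theta$ that cannot be extended. It has at most $e$ points. Two rules that differ by more than $\theta$ somewhere must have $\sum_j\mathrm{TV}^2>\theta^2$ on this sequence, since otherwise it could be extended. They therefore differ by more than $\theta/\sqrt e$ at one of its points.

Apply Lemma B.3 on these points at scale $\theta/(2\sqrt e)$. This gives $\log\mathcal N(\theta)=O\big(Bs\log^3(2Bse/\theta)\big)$. ∎
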